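# INFINITE-DIMENSIONAL SOLUTION SETS FOR CONSTRAINED OPTIMAL CONTROL PROBLEMS GOVERNED BY A NONSMOOTH ELLIPTIC PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the set of global minimizers can be in the tracking problem for $-\Delta y+\lambda\max(0,y)=u$ with the constraint $u\le q$. Fix a bounded convex domain in two or three dimensions, any $\lambda>0$, any positive control cost, and any bound $q$ with positive essential infimum. We construct arbitrarily small $C^\infty$ targets for which the set of optimal controls contains an infinite-dimensional torus, and hence a homeomorphic copy of every compact metric space. In one dimension we obtain a Cantor set. The kink is essential: after the usual smoothing of the maximum, the solution set is finite-dimensional for every target. For our targets on polyhedral domains, perturbations that leave the linear finite element solutions unchanged can move all exact solutions arbitrarily close to any prescribed point of the torus.

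## 1. Introduction

We are concerned with the global minimizers of the problem

$$\min_{u\in K}J(y,u)=\frac12\int_\Omega (y-y_d)^2dx+\frac\alpha2\int_\Omega u^2dx \tag{1}$$

subject to

$$-\Delta y+\lambda\max(0,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex domain, $\alpha,\lambda>0$, and $K=\{u\in L^2(\Omega):u\le q\}$ with $q\in L^\infty(\Omega)$. Throughout, optimal means globally optimal.

Yan, Chang and Yan [9] obtained an $O(h^2)$ finite element error estimate for the optimal value of (1)-(2). They measured the error in the value because the solution need not be unique, so that one cannot tell which solution is being approximated. This raises the question of how many solutions there can be. Are there finitely many, or can they at least be described by finitely many parameters?

Optimality conditions for such problems are developed in [2, 3, 6]. For smooth nonlinearities, Ahmad Ali, Deckelnick and Hinze [1] prove uniqueness when the adjoint state is small. The closest work on nonuniqueness is [7] and [4]. Pighin [7] constructs targets with at least two global minimizers for boundary and localized interior control of semilinear equations on a ball. Christof and Hafemeyer [4] use Chebyshev sets to obtain at least two minimizers for a large class of problems. Their class includes (2), but it has no control constraint, and they must choose a desired control as well as a desired state. We know of no earlier problem of the form (1)-(2) with infinitely many global minimizers.

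We show that the solution set can be topologically as large as a compact metric space can be. If $n\in\{2,3\}$ and $\operatorname{ess\,inf}q>0$, there are arbitrarily small smooth targets for which it contains a copy of $(S^1)^{\mathbb N}$, and therefore a Hilbert cube (Theorem 3.5). For $n=1$ we obtain a Cantor set.

The main difficulty is that an elliptic equation couples all parts of the domain, so a choice made in one place normally destroys a tie in another. We prove that a smooth target can switch this coupling off exactly. Where a concave state rises just above zero, the kink acts as a stiff spring. Infinitely many such springs accumulating at a sphere form a wall, and walls split the problem into independent problems on infinitely many balls. We then break a rotational symmetry in each ball. The splitting is proved with Widman's hole-filling device [8]. The observation that a nonsymmetric minimizer generates further minimizers is also used in [7].

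Section 2 eliminates the control and recalls the finite element scheme. Section 3 contains the construction. Section 4 gives the consequences for smoothing and discretization.

## 2. Reduced form and finite element scheme

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $y^\pm=\max(0,\pm y)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega,\alpha,\lambda$. Let
$$X=H^2(\Omega)\cap H^1_0(\Omega),\qquad \|v\|_X=\|\Delta v\|.$$
By convexity this norm is equivalent to the $H^2$-norm [5]. Since $n\le3$, the space $X$ embeds compactly in $C(\overline\Omega)$ and in $W^{1,4}(\Omega)$.

The map $N(y)=-\Delta y+\lambda y^+$ is a bijection from $X$ onto $L^2(\Omega)$. It is bi-Lipschitz, because $N(y_1)-N(y_2)=(-\Delta+a)(y_1-y_2)$ with $0\le a(x)\le\lambda$. Integration by parts gives

$$G(y):=\frac12\|y\|^2+\frac\alpha2\|N(y)\|^2=\frac12\|y\|^2+\frac\alpha2\|\Delta y\|^2+\int_\Omega\gamma(y), \tag{3}$$

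where
$$\gamma(y)=\alpha\lambda|\nabla y^+|^2+\frac{\alpha\lambda^2}{2}(y^+)^2 .$$
For $z\in L^2(\Omega)$, let $\mathcal Y(z)$ be the set of minimizers of $G(y)-(z,y)$ over $X$. These are the optimal states for the target $z$ when the constraint is omitted. The direct method shows that $\mathcal Y(z)\ne\emptyset$, and homogeneity gives $\mathcal Y(sz)=s\mathcal Y(z)$ for $s>0$.

If $z_m\to z$ in $L^2(\Omega)$ and $y_m\in\mathcal Y(z_m)$, then a subsequence of $(y_m)$ converges in $X$ to an element of $\mathcal Y(z)$. Indeed, a weak limit $y$ is a minimizer and $G(y_m)\to G(y)$, so (3) gives $\|y_m\|_X\to\|y\|_X$. In particular, $\mathcal Y(z)$ is compact.

**Lemma 2.1.** *There is a constant $C_*$ such that $u=N(y)$ satisfies $\|u\|_{L^\infty}+\|u\|_{H^1}\le C_*\|z\|$ for every $y\in\mathcal Y(z)$. Consequently, if $q\ge C_*\|y_d\|$ a.e., the optimal controls of (1)-(2) form the set $N(\mathcal Y(y_d))$.*

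**Proof.** Comparison with the zero state gives $\|y-z\|\le\|z\|$. For $v\in L^2(\Omega)$ and $t>0$, the quotient $\xi=(N^{-1}(u+tv)-y)/t$ solves $-\Delta\xi+a\xi=v$ with $0\le a\le\lambda$. By duality, $\|\xi\|\le C\min(\|v\|_{L^1},\|v\|_{H^{-1}})$. Letting $t\to0$ in the optimality inequality, for both $v$ and $-v$, yields
$$\alpha|(u,v)|\le C\|z\|\min(\|v\|_{L^1},\|v\|_{H^{-1}}).$$
This proves the bound. The last assertion follows because all unconstrained minimizers are then admissible. □

When $\Omega$ is a polytope, let $T^h$ belong to a shape-regular family of simplicial meshes. Let $V_0^h\subset H^1_0(\Omega)$ be the continuous piecewise linear functions, and $K^h$ the piecewise constant functions in $K$. The scheme of [9] is

$$\min_{u_h\in K^h}J(y_h,u_h),\qquad y_h\in V^h_0,\quad(\nabla y_h,\nabla v_h)+\lambda(y_h^+,v_h)=(u_h,v_h)\quad\forall v_h\in V_0^h. \tag{4}$$

## 3. Structure of the solution set

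For real numbers $g,w$, put $D(g,w)=(g+w)^+-g^+-1_{\{g>0\}}w$. Then

$$0\le D(g,w)\le(|w|-|g|)^+. \tag{5}$$

We first construct a single spring. For $n=1$, a sphere consists of two points and carries the counting measure.

**Lemma 3.1.** *There is $\kappa>0$ with the following property. Let $0<\rho\le1$, $0<\ell\le\kappa\rho$ and $L=\{\,||x|-\rho|\le\ell/4\}$. There are radial functions $g\in W^{2,\infty}(\mathbb R^n)$ and $\zeta\in C^\infty(\mathbb R^n)$, supported in $L$, with*
$$\|g\|_{W^{2,\infty}}\le C,\qquad\|\zeta\|_{C^m}\le C_m\ell^{-m-4}\quad(m\ge0),$$
*and a sphere $S=\{|x|=\rho'\}$ with $|\rho'-\rho|\le2\ell^3$, such that for every $w\in H^2(\mathbb R^n)$:*

(i) $\displaystyle\int_L\big(gw+\alpha N(g)(-\Delta w+\lambda1_{\{g>0\}}w)\big)=\int_L\zeta w$;

(ii) $N(g)^-D(g,w)\le C\min(|w|,\ell^{-2}w^2)$ *pointwise;*

(iii) *if $|w|\le\ell^6$ on $S$, then* $\displaystyle\ell^{-3}\int_Sw^2\le C\int_L\big(N(g)^+D(g,w)+|\nabla w|^2\big)$.

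**Proof.** Set $\delta=\ell^3$ and $t=|x|-\rho$, so that $\Delta=\partial_t^2+\frac{n-1}{\rho+t}\partial_t$ on radial functions. For a measurable $\chi(t)\in[0,1]$, solve on $|t|\le\ell$ the linear system
$$\Delta Y=\lambda\chi Y-U,\qquad\Delta U=\lambda\chi U+Y/\alpha,\qquad(Y,Y',U,U')(0)=(\delta^2,0,2,0).$$
Its coefficients are $O(1/\rho)$. By Gronwall's inequality, the solution differs from its initial value by $O(\kappa)$. Integrating the first equation in divergence form gives $|Y'|\le C|t|$, and hence $Y''=-2+O(\kappa)$. For small $\kappa$, uniformly in $\chi$,

$$1\le U\le3,\qquad-3\le Y''\le-1. \tag{6}$$

Thus $Y$ has exactly one zero on each side of $0$, and these zeros satisfy $\sqrt{2/3}\,\delta\le|t|\le\sqrt2\,\delta$. Starting from $0$, take $\chi=1$ up to the zero on each side and $\chi=0$ beyond it. Then $\chi=1_{\{Y>0\}}$.

Fix an even smooth function $\phi$ with values in $[0,1]$ that equals $1$ on $[-\frac18,\frac18]$, is positive exactly on $(-\frac14,\frac14)$, and equals $\exp(-1/(\frac14-|s|))$ near the ends of that interval. For every $C$ there is $C'$ such that $\phi''-C|\phi'|\ge-C'\phi$. Define
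$$g=\phi(t/\ell)Y,\qquad\zeta=g+\alpha(-\Delta+\lambda1_{\{g>0\}})N(g).$$
The bound on $g$ follows from (6). We may assume that $2\delta<\ell/16$. For $|t|<\ell/8$ we have $N(g)=U$ and $\zeta=0$. For $|t|>\ell/16$ we have $N(g)=-\Delta g$ and $\zeta=(1+\alpha\Delta^2)g$. There $Y$ is smooth, and differentiating the system gives $|Y^{(m)}|\le C_m\rho^{-m}$. This proves the assertions about $\zeta$. It also shows that $N(g)\in W^{2,\infty}$, so (i) follows by integration by parts.

The function $N(g)$ can be negative only where $\ell/8\le|t|\le\ell/4$. There $Y<0$ and $|Y'|\le C|Y|/\ell$, so
$$N(g)\ge\phi U+\ell^{-2}|Y|(\phi''-C|\phi'|)\ge-C\ell^{-2}|g|.$$
Together with (5), the bound $|N(g)|\le C$ and the inequality $|g|(|w|-|g|)^+\le w^2$, this gives (ii).

For (iii), let $t_0$ be the positive zero of $Y$ and put $\rho'=\rho+t_0$. On a fixed ray, let $w_0=w(t_0)$ and $s=|w_0|/(12\delta)\le\delta/12$. Let $I$ be the interval of length $s$ with endpoint $t_0$ on which $Yw_0\le0$. On $I$ we have $|Y'|\le6\delta$. Hence $|Y|\le|w_0|/2$ and $D(g,w)\ge|w_0|/2-|w-w_0|$. Since $N(g)\ge1$ on $I$,
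$$\int_IN(g)D(g,w)\,dt\ge\frac{s|w_0|}2-s^{3/2}\|w'\|_{L^2(I)}\ge\frac{w_0^2}{48\delta}-\|w'\|^2_{L^2(I)}.$$
Integration over the rays proves (iii). □

We now assemble the walls. They depend on a number $\theta\in[\frac12,1)$ and a large integer $j_1$, to be fixed in Lemma 3.3. *The constants $c,C$ do not depend on these two parameters.* Put
$$T_j=j^{-3},\qquad\ell_j=T_j-T_{j+1},$$
so that $\ell_j$ is comparable to $j^{-4}$.

Fix a ball with closure in $\Omega$ and a point of $\partial\Omega$. Shrinking the ball towards this point gives balls $B_k=B(o_k,r_k)$ with $r_k=4T_{j_k}$ and $j_1<j_2<\cdots$. We let $j_k$ grow so fast that their closures are disjoint. By convexity $\overline B_k\subset\Omega$, and

$$\operatorname{dist}(x,\partial\Omega)\le Cr_k\qquad(x\in B_k). \tag{7}$$

Write $O=\bigcup_kB_k$ and $d(x)=r_k-|x-o_k|$ for $x\in B_k$.

For $j\ge j_k$, apply Lemma 3.1 with centre $o_k$, $\rho=r_k-T_j$ and $\ell=\ell_j$. This is possible because $\ell/\rho\le1/j$. We obtain $g_{k,j}$, $\zeta_{k,j}$, $S_{k,j}$ and $L_{k,j}$, and call $L_{k,j}$ a layer of index $j$. The layers are pairwise disjoint and avoid the cores $B(o_k,r_k/2)$. Set
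$$\bar y=\sum_k\sum_{j\ge j_k}\theta^jg_{k,j},\qquad\bar z=\sum_k\sum_{j\ge j_k}\theta^j\zeta_{k,j},\qquad\bar u=N(\bar y).$$
There are at most $j$ layers of index $j$, and the bounds of Lemma 3.1 are polynomial in $j$. Therefore $\bar y\in X$ and $\bar z\in C^\infty(\overline\Omega)$.

By Lemma 3.1(i), for $w\in X$,

$$W(w):=G(\bar y+w)-G(\bar y)-(\bar z,w)=\int_\Omega\big(e(w)+\alpha\lambda\,\bar u\,D(\bar y,w)\big), \tag{8}$$

where $e(w)=\frac12w^2+\frac\alpha2|N(\bar y+w)-\bar u|^2$. Since $|(\bar y+w)^+-\bar y^+|\le|w|$, we have pointwise

$$c(w^2+|\Delta w|^2)\le e(w)\le C(w^2+|\Delta w|^2). \tag{9}$$

By homogeneity, parts (ii) and (iii) of the lemma become

$$\bar u^-D(\bar y,w)\le C\min(\theta^j|w|,\ell_j^{-2}w^2)\quad\text{on }L_{k,j}, \tag{10}$$

$$\ell_j^{-3}\int_{S_{k,j}}w^2\le C\int_{L_{k,j}}\big(\bar u^+D(\bar y,w)+|\nabla w|^2\big)\quad\text{if }|w|\le\theta^j\ell_j^6\text{ on }S_{k,j}. \tag{11}$$

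For $j\ge j_1-1$, call $B_k$ *active at stage $j$* if $j_k\le j$. With unions taken over the active balls, define
$$\Omega_j=\Omega\setminus\bigcup\{x\in B_k:d>T_{j+1}+\ell_j/3\},$$
$$\Gamma_j=\bigcup\{x\in B_k:\ell_j/3<d-T_{j+1}<2\ell_j/3\}.$$
The sets $\Omega_j$ decrease from $\Omega_{j_1-1}=\Omega$ to $\Omega\setminus O$. The set $\Omega_j$ contains the layers of index greater than $j$ and meets no other layer. The gap $\Gamma_j$ meets no layer, and $\Gamma_j\subset\Omega_{j-1}$ for $j\ge j_1$. Choose a smooth cutoff $0\le\eta_j\le1$ with $\eta_j=1$ on $\Omega_j$, $\eta_j=0$ outside $\Omega_j\cup\Gamma_j$, and $|\nabla^m\eta_j|\le C\ell_j^{-m}$ for $m=1,2$.

**Lemma 3.2.** *Let $j_1$ be large. For $w\in X$ and $v=\eta_jw$,*

$$\int_Ov^2\le CT_j^3\|v\|_X^2,\qquad\int_O|\nabla v|^2\le CT_j\|v\|_X^2. \tag{12}$$

*Moreover, there is $c_1>0$ such that, for all $k$,*

$$W(w)\ge c_1\|w\|_X^2\qquad\forall w\in H_0^2(B_k). \tag{13}$$

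**Proof.** In an active ball, $v$ and $\nabla v$ vanish where $d\ge T_j$. The Poincaré inequality along radii bounds the two integrals over this ball by $CT_j^4$ and $CT_j^2$ times $\int_{B_k}|\nabla^2v|^2$.

By (7), the other balls lie in a boundary strip of $\Omega$ of width $CT_j$. On such a strip the trace inequality gives $\int|\nabla v|^2\le CT_j\|v\|_{H^2(\Omega)}^2$. As $v=0$ on $\partial\Omega$, the Poincaré inequality gives a further factor $T_j^2$ for $\int v^2$. This proves (12).

On $L_{k,j}$ we have $\ell_j^{-2}\le Cd^{-8/3}\le Cr_k^{4/3}d^{-4}$. Hardy's inequality $\int d^{-4}w^2\le C\int|\Delta w|^2$ holds on $H^2_0(B_k)$ [5], and by scaling its constant is independent of the radius. Hence (10) gives $\int\bar u^-D(\bar y,w)\le Cr_1^{4/3}\|w\|_X^2$. Now (13) follows from (8) and (9). □

The next lemma is the central step. For $f\in L^2(\Omega)$, let $M_k(f)$ be the set of minimizers of $W(w)-(f,w)$ over $H_0^2(B_k)$. It depends only on $f|_{B_k}$.

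**Lemma 3.3.** *The parameters $\theta$ and $j_1$ can be chosen so that the following holds. If*

$$\|f\|_{L^2(\Omega_j)}\le\theta^{3j}\qquad\forall j\ge j_1-1, \tag{14}$$

*then $(w_k)\mapsto\bar y+\sum_kw_k$ is a homeomorphism from $\prod_kM_k(f)$ onto $\mathcal Y(\bar z+f)$.*

**Proof.** Let $\bar y+w\in\mathcal Y(\bar z+f)$, so that $w$ minimizes $W-(f,\cdot)$ over $X$. Define
$$a_j=\int_{\Omega_j}\big(w^2+|\Delta w|^2+\bar u^+D(\bar y,w)\big),\qquad b_j=\|\eta_jw\|_X^2,$$
$$p_j=\int_{\Gamma_j}\big(|\Delta w|^2+\ell_j^{-2}|\nabla w|^2+\ell_j^{-4}w^2\big).$$
The sequence $a_j$ is nonincreasing, and $b_j\le a_j+Cp_j$. We shall prove that $b_j\to0$.

*Step 1: comparison.* The competitor $(1-\eta_j)w$ vanishes on $\Omega_j$ and equals $w$ outside $\Omega_j\cup\Gamma_j$. Since $\bar u=0$ on $\Gamma_j$, minimality and (9) give
$$c\,a_j\le Cp_j+\alpha\lambda\int_{\Omega_j}\bar u^-D(\bar y,w)+(f,\eta_jw).$$
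On the layers of index $i$ with $j<i\le3j$, use the quadratic bound in (10). By (12), these layers contribute at most $C\ell_{3j}^{-2}T_j^3b_j\le Cj^{-1}b_j$. On those with $i>3j$, the linear bound gives at most $C\theta^{3j}b_j^{1/2}$. By (14), the term containing $f$ is also at most $C\theta^{3j}b_j^{1/2}$. For large $j_1$ we can absorb $b_j$ and obtain

$$a_j+b_j\le Cp_j+C\theta^{6j}\qquad(j\ge j_1-1). \tag{15}$$

*Step 2: the springs control the gap.* Let $j\ge j_1$ and suppose that

$$b_{j-1}\le\theta^{3j}. \tag{16}$$

Then $|w|\le C\theta^{3j/2}\le\theta^{j+1}\ell_{j+1}^6$ on $\Omega_{j-1}$, provided $j_1$ is large in terms of $\theta$. Thus (11) applies to $S_{k,j}$ and $S_{k,j+1}$ in every ball active at stage $j$.

Let $\rho'<\rho''$ be the radii of these spheres, let $A$ be the annulus between them, and put $\psi=(|x-o_k|-\rho')(\rho''-|x-o_k|)$. Then $0\le\psi\le\ell_j^2$ and $-\Delta\psi\ge1$ in $A$. Also $\Gamma_j\cap B_k\subset A$, and $\psi\ge\ell_j^2/16$ on this set. Green's formula for $\psi$ and $w^2$ gives
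$$\int_A\big(w^2+2\psi|\nabla w|^2\big)\le2\ell_j\int_{\partial A}w^2+2\ell_j^2\int_A|w||\Delta w|.$$
By Young's inequality, the contribution of $B_k$ to $p_j$ is at most
$$C\int_A|\Delta w|^2+C\ell_j^{-3}\int_{\partial A}w^2.$$
The sets $A$, $L_{k,j}$ and $L_{k,j+1}$ lie in $\Omega_{j-1}\setminus\Omega_{j+1}$. We apply (11), sum over $k$, and estimate the gradient term by (12) at stage $j-1$. This gives $p_j\le C(a_{j-1}-a_{j+1})+Cj^{-3}b_{j-1}$. Hence, under (16),

$$a_j+b_j\le C_0\big(a_{j-1}-a_{j+1}+j^{-3}b_{j-1}+\theta^{6j}\big), \tag{17}$$

where $C_0\ge1$ depends only on $\Omega,\alpha,\lambda$.

*Step 3: hole filling.* Fix $\theta$ by $\theta^8=(C_0+\frac12)/(C_0+1)$, and put $C_1=(C_0+1)\theta^{-4}$. We claim that, if $j_1$ is large enough, then for all $j\ge j_1$,

$$a_{j-1}\le\theta^{4(j-1)},\qquad a_j\le\theta^{4j},\qquad b_{j-1}\le C_1\theta^{4(j-1)}. \tag{18}$$

For $j=j_1$ this follows from (15) at stage $j_1-1$, because $p_{j_1-1}=0$.

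Suppose (18) holds for $j$. For large $j_1$, it implies (16), and the last two terms in (17) contribute at most $\frac12\theta^{4(j-1)}$. Using $a_{j+1}\le a_j$, we get
$$(1+C_0)a_{j+1}+b_j\le(C_0+\tfrac12)\theta^{4(j-1)}.$$
This gives (18) for $j+1$. None of the requirements on $j_1$ involves $f$ or $w$.

*Step 4: splitting.* We have shown that $(1-\eta_j)w\to w$ in $X$. These functions have compact support in $O$. Thus every minimizer lies in the orthogonal sum $\bigoplus_kH_0^2(B_k)\subset X$. On this subspace, (8) gives
$$W(w)-(f,w)=\sum_k\big(W(w_k)-(f,w_k)\big),\qquad w_k=w1_{B_k}.$$
So the components of a minimizer belong to the sets $M_k(f)$.

Conversely, (13) gives $\|w_k\|_X\le C\|f\|_{L^2(B_k)}$ for every $w_k\in M_k(f)$. Hence $\sum_kw_k$ converges in $X$, uniformly over all choices of the $w_k$, and its sum is a minimizer. The map in the statement is therefore a continuous bijection. Its inverse is given by restriction and is also continuous. □

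From now on $\theta$ and the balls are fixed. Let $\nu=\min(n,2)$. In coordinates centred at $o_k$, write $x=(x',x'')\in\mathbb R^\nu\times\mathbb R^{n-\nu}$. We call a function on $B_k$ *symmetric* if it depends only on $|x'|$ and $x''$.

**Lemma 3.4.** *For each $k$ there is a symmetric $z_k\in C_c^\infty(B(o_k,r_k/2))$ such that, for every $t>0$, no element of $M_k(tz_k)$ is symmetric.*

**Proof.** The target will pin the state near $x'=0$ and reward a downward displacement on a small ring around it. Tilting earns part of this reward at little cost, whereas a symmetric function must bend.

Write $r=r_k$. We use parameters $\mu\in(0,1]$, $\sigma>0$ small and $m$ large, to be chosen in this order. Constants may now depend on $k$, but not on $\mu,\sigma,m,t$. Put $E=\sigma^{\nu-2}$. The notation $o(E)$ refers to $\sigma\to0$.

*Step 1: the target.* For $n=3$, fix smooth cutoffs $\tau(x'')$ and $\tau_0(x'')$ with values in $[0,1]$. We take $\tau=1$ for $|x''|\le r/8$ and $\tau=0$ for $|x''|\ge r/4$, and we take $\tau_0\not\equiv0$ supported in $|x''|<r/8$. For $n\le2$, set $\tau=\tau_0=1$ and omit $x''$.

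Fix a smooth radial function $\beta_0\ge0$ on $\mathbb R^\nu$ with integral $1$ and support in the unit ball. Fix also $0\not\equiv H_0\in C_c^\infty(3,4)$, and $\psi_0\in C_c^\infty(2,5)$ with $\psi_0=1$ on $[3,4]$. Define
$$\beta=E\sigma^{-1-2\nu}\beta_0(x'/\sigma^2)\,\tau,\qquad H=\mu^{1/2}\sigma^{-1}H_0(|x'|/\sigma)\,\tau_0,$$
$$\omega_1=-\frac\beta m\big(1+\sin(m^2|x'|^2)\big),\qquad\omega_2=\sigma\psi_0(|x'|/\sigma)\,\tau+\frac Hm\sin(m|x'|).$$
The supports $Z_1,Z_2$ of $\omega_1,\omega_2$ are disjoint. They lie in $Z=\{|x'|\le5\sigma,\ |x''|\le r/4\}$, which is contained in the core and has measure at most $C\sigma^\nu=o(E)$. For large $m$,

$$|\omega_2|\le C,\qquad\Big|\nabla\omega_2-H\cos(m|x'|)\frac{x'}{|x'|}\Big|\le C,\qquad\frac\sigma2\le\omega_2\le\frac{3\sigma}2\ \text{ on }\operatorname{supp}H. \tag{19}$$

Set $\omega=\omega_1+\omega_2$ and
$$z_k=(1+\alpha\Delta^2)\omega+\alpha(\lambda^2-2\lambda\Delta)\omega_2+\beta.$$
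Recall that $\bar y=0$ in the core. We expand (3), using on $Z_2$ that $\gamma(y)+\gamma(-y)$ is a quadratic form. For $w\in H_0^2(B_k)$ this gives

$$W(t\omega+tw)-(tz_k,t\omega+tw)=\text{const}+W(tw)+t^2R_m(w), \tag{20}$$

where the constant is independent of $w$, and
$$R_m(w)=\int_{Z_1}\big(\gamma(\omega_1+w)-\gamma(w)\big)-\int_{Z_2}\big(\gamma(-\omega_2-w)-\gamma(-w)\big)-(\beta,w).$$
By (13), $W(tw)\ge c_1t^2\|w\|_X^2$. By (8) and (9), $W(t\varphi)\le C_2t^2\|\varphi\|_X^2$ if $\varphi$ is supported in the core. Since $\omega$ is symmetric, it suffices to find such a $\varphi$ with

$$C_2\|\varphi\|_X^2+R_m(\varphi)<I_m:=\inf_{w\text{ symmetric}}\big(c_1\|w\|_X^2+R_m(w)\big). \tag{21}$$

This inequality does not involve $t$.

*Step 2: a tilted competitor.* Let $\xi$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Put
$$\varphi=(x_1-\sigma^2)\,\xi\Big(\frac{\log|x'|}{\log\sigma}\Big)\,\tau.$$
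The logarithmic cutoff equals $1$ for $|x'|\le\sigma^{3/4}$, and hence on $Z$. It vanishes for $|x'|\ge\sigma^{1/2}$. Differentiation gives
$$\|\varphi\|_X^2\le C\sigma^{\nu/2}+\frac C{|\log\sigma|^2}\int_{\sigma^{3/4}}^{\sigma^{1/2}}s^{\nu-3}ds=o(E).$$
On $Z_1$ we have $\omega_1\le0$ and $-2\sigma^2\le\varphi\le0$. So the integral over $Z_1$ in $R_m(\varphi)$ vanishes, and $|(\beta,\varphi)|\le C\sigma E$.

On $Z_2$ we have $\gamma(-\varphi)\le C$. On $\operatorname{supp}H\cap\{x_1\le-2\sigma\}$, (19) gives $\omega_2+\varphi<0$ and
$$\gamma(-\omega_2-\varphi)\ge cH^2\cos^2(m|x'|)-C.$$
The integral of $H^2$ over this set is a fixed positive multiple of $\mu E$. Therefore

$$\limsup_{m\to\infty}\big(C_2\|\varphi\|_X^2+R_m(\varphi)\big)\le-c\mu E+o(E). \tag{22}$$

*Step 3: symmetric competitors.* Hölder's inequality gives $\int_Z(w^2+|\nabla w|^2)\le C|Z|^{1/2}\|w\|_X^2$. Hence, by (19), for small $\sigma$ and large $m$,

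$$c_1\|w\|_X^2+R_m(w)\ge\frac{c_1}2\|w\|_X^2+\int_{Z_1}\gamma(\omega_1+w)-(\beta,w)-C\int_{\{w\le-\sigma/2\}}H^2-C\sigma^\nu. \tag{23}$$

For fixed $\mu$ and $\sigma$, the numbers $I_m$ are thus bounded below, and $I_m\le R_m(0)\le0$. Take symmetric functions $w_m$ that realize $I_m$ up to $1/m$, along a subsequence realizing $\liminf I_m$. By (23), both $\|w_m\|_X$ and $\int_{Z_1}\gamma(\omega_1+w_m)$ are bounded. We may assume that $w_m$ converges weakly in $X$ and uniformly to a symmetric $w\in H_0^2(B_k)$.

As $m\to\infty$, we have $\omega_1\to0$ uniformly, while $\int_V|\nabla\omega_1|^2\to\infty$ for every nonempty open $V\subset\{\beta>0\}$. If $w$ were positive at a point of $\{\beta>0\}$, then $\int_{Z_1}\gamma(\omega_1+w_m)$ would be unbounded. So $w\le0$ on $\{\beta>0\}$. Since $\|w\|_X=\|\nabla^2w\|$, it follows that

$$\liminf_{m\to\infty}I_m\ge\int\Big(\frac{c_1}2|\nabla_{x'}^2w|^2+\beta|w|-CH^21_{\{w\le-\sigma/3\}}\Big)dx-C\sigma^\nu. \tag{24}$$

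Consider the integral over a slice $x''=\text{const}$. Its negative term has size at most $C\mu E$. This term vanishes unless $|x''|\le r/8$ and $w\le-\sigma/3$ at some point of the slice with $|x'|\le5\sigma$. In that situation there are two cases.

- If $w\le-\sigma/6$ throughout $|x'|\le\sigma^2$, then $\int\beta|w|\,dx'\ge E/6$.
- Otherwise the oscillation of $w$ on $|x'|\le5\sigma$ is at least $\sigma/6$. By symmetry, $\nabla_{x'}w$ has mean zero on this set. For almost every slice, the scaled Poincaré and Sobolev inequalities give $(\operatorname{osc}w)^2\le C\sigma^{4-\nu}\int|\nabla_{x'}^2w|^2dx'$. Hence $\int|\nabla^2_{x'}w|^2dx'\ge cE$.

Fix $\mu$ so small that the slice integral is nonnegative in both cases. Then (24) gives $\liminf I_m\ge-C\sigma^\nu=o(E)$. In view of (22), inequality (21) holds if we take $\sigma$ small and then $m$ large. □

Lemmas 3.3 and 3.4 together answer our question.

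**Theorem 3.5.** *Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex domain, and let $\alpha,\lambda>0$. There is $z\in C^\infty(\overline\Omega)$ with the following property. If $q\ge q_0>0$ a.e. and $y_d=sz$ with $0<s\le q_0$, then the set of optimal controls of (1)-(2), with the $L^2$-topology, contains a subset $\mathcal T$ homeomorphic to*
$$(S^1)^{\mathbb N}\quad\text{if }n\in\{2,3\},\qquad\{0,1\}^{\mathbb N}\quad\text{if }n=1.$$
*In particular, for $n\in\{2,3\}$ it contains a homeomorphic copy of every compact metric space.*

**Proof.** Choose $t_k>0$ with $t_k\|z_k\|_{C^k}\le2^{-k}$ and $t_k\|z_k\|\le2^{-k}\theta^{3j_k}$. Then $f=\sum_kt_kz_k$ belongs to $C^\infty(\overline\Omega)$. The core of $B_k$ meets $\Omega_j$ only if $j<j_k$, so (14) holds. By Lemma 3.3, the compact set $\mathcal Y(\bar z+f)$ is homeomorphic to $\prod_kM_k$, where $M_k=M_k(t_kz_k)$.

Both $\bar y$ and $z_k$ are symmetric in $B_k$. By (8), the set $M_k$ is invariant under orthogonal transformations of $x'$. Pick $w_k\in M_k$. For use in Section 4, we let it maximize $\|\Delta(\bar y+w_k)\|_{L^2(B_k)}$. By Lemma 3.4, $w_k$ is not symmetric.

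If $n\ge2$, the stabilizer of $w_k$ is a proper closed subgroup of $SO(2)$, and is therefore finite. So the orbit of $w_k$ under $SO(2)$ is homeomorphic to a circle. If $n=1$, its orbit under reflection has two points. The product of these orbits lies in $\prod_kM_k$.

Finally, let $z$ be a positive multiple of $\bar z+f$ with $C_*\|z\|\le\frac12$. By Lemma 2.1 and homogeneity, the optimal controls for $y_d=sz$ form the set $N(s\mathcal Y(z))$, which is homeomorphic to $\prod_kM_k$. Let $\mathcal T$ be the image of the product of orbits. The last assertion follows because every compact metric space embeds in $[0,1]^{\mathbb N}$, by Urysohn's theorem. □

**Remark 1.** For constant $q$ this gives a dichotomy. If $q\le0$, all admissible states are nonpositive by the maximum principle; compare [9, Remark 3]. The problem is then linear-quadratic and has exactly one solution for every target. If $q>0$, Theorem 3.5 applies, however large $\alpha$ is and however small $\lambda$ is.

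**Remark 2.** The compactness argument of Section 2 also applies with the constraint, so the set of optimal controls is always compact in $L^2(\Omega)$. Thus, for $n\in\{2,3\}$, the solution set in Theorem 3.5 contains a copy of the solution set of every problem of the form (1)-(2). Our targets are specially constructed, and we make no claim about typical or analytic ones. For $n=1$ we do not know whether the solution set can be infinite-dimensional.

## 4. Smoothing and finite element approximation

**4.1. The smoothed problem.** The smoothing SQP method in [9] replaces $y^+$ by $\Phi_\epsilon(y)=\frac12(y+\sqrt{y^2+\epsilon^2})$ with $\epsilon>0$. A standard expansion shows that infinite-dimensional solution sets are then impossible.

**Proposition 4.1.** *Replace $\max(0,y)$ in (2) by a nondecreasing $\Phi\in C^2(\mathbb R)$ with bounded first and second derivatives. For every $y_d\in L^2(\Omega)$, the set of optimal controls is homeomorphic to a subset of some $\mathbb R^M$.*

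**Proof.** Here constants may depend on all the data. Let $(y,u)$ and $(y+w,u+v)$ be optimal, and let $p\in X$ solve $-\Delta p+\lambda\Phi'(y)p=y-y_d$. Then $\|p\|_{L^\infty}\le C$ uniformly over all optimal pairs, and $(\alpha u+p,v)\ge0$ by the first-order condition. Equality of the two costs reads
$$0=\frac12\|w\|^2+\frac\alpha2\|v\|^2+(\alpha u+p,v)-\lambda\big(p,\Phi(y+w)-\Phi(y)-\Phi'(y)w\big).$$
Thus $\|w\|_X\le C\|v\|\le C\|w\|$.

Let $P_M$ be the orthogonal projection onto the first $M$ Dirichlet eigenfunctions, and $\mu_{M+1}$ the next eigenvalue. For large $M$,
$$\|w-P_Mw\|\le\mu_{M+1}^{-1}\|w\|_X\le\tfrac12\|w\|.$$
Hence $\|v\|\le C\|P_Mw\|$, and $u\mapsto P_My$ is bi-Lipschitz on the set of optimal controls. □

**4.2. Which solution is approximated?** Let $\Omega$ be a convex polytope, and take $q$ and $y_d$ as in Theorem 3.5. By Lemma 2.1, every optimal control $u$ belongs to $H^1(\Omega)$ and satisfies $u\le q_0$. Its elementwise mean therefore belongs to $K^h$. For such controls, [9, Theorem 3.4] gives
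$$|J(y,u)-J(y_h,u_h)|\le Ch^2$$
for every solution $(y_h,u_h)$ of (4), with $C$ independent of $h$. The value is thus computed accurately. The discrete problem nevertheless cannot locate the exact solution on $\mathcal T$, in the following sense.

**Theorem 4.2.** *In this setting, let a mesh $T^h$, a control $u^*\in\mathcal T$ and $\varepsilon>0$ be given. There is $\xi\in C_c^\infty(\Omega)$ such that, for all sufficiently small $t>0$:*

(i) *problem (4) has the same solutions for the targets $y_d$ and $y_d+t\xi$;*

(ii) *every optimal control $u$ of (1)-(2) for the target $y_d+t\xi$ satisfies $\|u-u^*\|<\varepsilon$.*

**Proof.** Let $y^*=N^{-1}(u^*)$. By the choice of the orbits, $y^*$ maximizes $\|\cdot\|_X$ over $\mathcal Y(y_d)$. Therefore

$$\tfrac12\|y^*-y\|_X^2\le(\Delta y^*,\Delta(y^*-y))\qquad\forall y\in\mathcal Y(y_d). \tag{25}$$

Given $\delta>0$, choose a smooth $\psi$, compactly supported in the union of the open elements, with $\|\psi-\Delta y^*\|\le\delta$. Set $\xi=\Delta\psi$. Functions in $V_0^h$ are affine on each element, so $(\xi,v_h)=0$ for all $v_h\in V_0^h$. The discrete cost changes only by a constant, which proves (i).

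For small $t$, Lemma 2.1 shows that the optimal states for the perturbed target form the set $\mathcal Y(y_d+t\xi)$. Let $y_t$ belong to it. Adding the optimality inequalities for $y_t$ and $y^*$ gives $(\psi,\Delta(y^*-y_t))\le0$. By Section 2, every sequence of such states with $t\to0$ has a subsequence converging in $X$ to some $y\in\mathcal Y(y_d)$. The inequality passes to the limit, and (25) yields $\|y^*-y\|_X\le2\delta$.

Hence all these states lie within $3\delta$ of $y^*$ when $t$ is small. Since $N$ is Lipschitz, (ii) follows on choosing $\delta$ small. □
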